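\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\paragraph}[1]{\par\vspace*{0.5ex}\noindent{\bf #1}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\off}{\mathrm{OFF}}

\begin{document}
\title{Online Packet Scheduling under Adversarial Jamming\\
below the Critical Speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic online scheduling of packets of finitely many lengths
on a single link. An adversary controls the arrivals and the jamming errors,
and errors are reported at once. The online sender is $s$ times faster than
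the offline schedule it is compared with. Speed-up $4$ is known to give
relative throughput $1$, but the best previous guarantee for arbitrary lengths
stays below $2/3$ at every smaller speed-up. We prove that, as $\eps\to0$, the
optimal relative throughput at speed-up $4-\eps$, in the worst case over sets
of lengths, is
\[
1-\eps^{\Theta(1/\sqrt{\eps})}\ .
\]
The loss is thus positive, but smaller than any fixed power of $\eps$.
We also give a min-max formula for the optimal relative throughput at every
speed-up $s\ge1$. It is exact for pairwise divisible lengths. Against offline
schedules with a finite buffer, it is exact for all lengths, even when each
length carries an arbitrary positive value.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sender that cannot foresee errors wastes part of the capacity of its link.
A long packet may be broken just before its end, and a short packet may use up
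a rare quiet period. Transmitting faster compensates for this waste, but costs
energy and hardware. A designer therefore needs to know how much throughput a
given increase of speed buys.

\paragraph{Our Approach.}
We use the framework of~\cite{AGKWZ,JKL}, in which an online algorithm is
judged by its {\em relative throughput}: the long-run ratio between the total
length it delivers and the total length delivered offline.
Jurdzi\'nski, Kowalski and Lory\'s~\cite{JKL} found its optimal value without
speed-up, and began the study of how it scales with the speed-up.
We approach the scaling question by reducing an entire execution to a game on
a single error-free period. The game has no queues. In their place, packet
lengths have prices.

\paragraph{Our Contribution.}
Let $T(s)$ be the optimal deterministic relative throughput at speed-up $s$,
in the worst case over finite sets of lengths. Our main result
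(Theorem~\ref{th:main}) is that, for all sufficiently small $\eps>0$,
\[
\eps^{631/\sqrt\eps}\ \le\ 1-T(4-\eps)\ \le\ \eps^{1/(45\sqrt\eps)}\ .
\]
Equivalently, as $\delta\to0$, the speed-up needed for relative throughput
$1-\delta$ is
\[
4-\Theta\left(\Big(\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}\Big)^{2}\right).
\]
Neither the adversary nor the offline schedule is restricted here.
The algorithm is given in Section~\ref{s:alg}, and the impossibility bound in
Section~\ref{s:upper}.

Our second result is a formula for a {\em given} set of lengths and any
speed-up $s\ge1$ (Equation~(\ref{eq:gamma})). It is always an upper bound.
In Section~\ref{s:exact} we prove that it is exact for divisible lengths.
We also prove it exact for arbitrary lengths, with length-dependent values
(priorities), provided the offline schedule has a finite buffer. In this last
setting the worst case over lengths and values jumps from $0$ to $1$ at $s=4$.

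\paragraph{Previous and related work.}
Fern\'andez Anta et al.~\cite{AGKWZ} introduced the model and solved it for two
lengths and $s=1$. For lengths $\ell_1<\dots<\ell_k$ and
$\rho_{i,j}=\ell_i/\ell_j$, the optimum at $s=1$ was shown in~\cite{JKL} to be
\begin{equation}\label{eq:jkl}
\min_{j<i}\ \frac{\lfloor\rho_{i,j}\rfloor}{\lfloor\rho_{i,j}\rfloor+\rho_{i,j}}\ .
\end{equation}
That paper also obtained relative throughput $1$ at $s=2$ for divisible
lengths. Speed-up for related objectives was studied in~\cite{AGKZ,KWZ}.

The closest work is by B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV}. Their
algorithm PrudentGreedy has relative throughput $1$ at $s=4$, and at least
$s/(s+2)$ for $1\le s<4$. For $2\le s<4$ they showed that it does not exceed
$s/4$, and conjectured that it attains this value. They also proved that
relative throughput $1$ needs $s\ge(3+\sqrt5)/2$. Our main result shows that
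even the conjectured loss of $\eps/4$ is far from optimal. It also implies
that the loss does not vanish before $s=4$.

We borrow several ideas. The constant $4$ and the doubling of budgets come from
online bidding~\cite{CKNY}. Doubling can be improved by $\eps$ on a range of
order $1/\sqrt\eps$ scales, as is known for searching with a bounded
distance~\cite{LS}. Our deficit counters follow Blackwell's
approachability~\cite{Bl} and regret matching~\cite{HM}, with experts that may
be asleep~\cite{FSSW}. The backward accounting in Theorem~\ref{th:red} refines
the critical times of~\cite{BJSV}. Our adversary injects packets as the offline
schedule uses them, as the adversary of~\cite{AGKWZ} does for short packets.
Prices based on queue sizes go back to max-weight scheduling~\cite{TE}, and
were used against benchmarks with bounded lookahead in~\cite{Ne}.

\section{Model}

Packets arrive at a sender with an unlimited queue. Their lengths belong to a
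finite set $\cL$ of positive reals, with extremes $\lmin$ and $\lmax$. A set of
lengths is {\em divisible} if each of them divides all larger ones.

\paragraph{Arrivals, errors and speed-up.}
The adversary chooses arrivals and instantaneous errors, finitely many in any
bounded interval. One packet is transmitted at a time. A transmission fails
exactly when an error occurs in its interior. The sender learns this at once,
and the whole packet stays in the queue. Transmissions are never abandoned
voluntarily. A packet of length $\ell$ takes time $\ell/s$ for the online
algorithm $\alg$, where $s\ge1$, and time $\ell$ for an offline schedule
$\off$. Online algorithms are deterministic, may idle, and know $\cL$ and $s$.

\paragraph{Efficiency metric.}
A packet of length $\ell$ has a value $v(\ell)>0$. Unless we say otherwise,
$v(\ell)=\ell$. Let $L_A(t)$ be the value delivered by $A$ up to time $t$.
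The relative throughput of $\alg$ is
\[
\inf\ \liminf_{t\to\infty}\ L_{\alg}(t)/L_{\off}(t)\ ,
\]
where the infimum is over arrivals, errors and schedules $\off$ with
$L_{\off}(t)\to\infty$. Its supremum over online algorithms is the optimal
relative throughput $T(\cL,s)$, and $T(s)=\inf_{\cL}T(\cL,s)$. Our lower bounds
on $T$ have the form $L_{\alg}(t)\ge\alpha L_{\off}(t)-O(1)$ with a constant
independent of the execution. Hence our results on $T$ also apply to the
reciprocal of the asymptotic competitive ratio of~\cite{BJSV}.

We say that $\off$ has a {\em finite buffer} if, for some number $R$, at all
times at most $R$ of the packets that have arrived are still to be delivered by
$\off$. Packets that it never delivers do not count. The number $R$ may depend
on the execution and is unknown to $\alg$.

\paragraph{Bundles and plans.}
A {\em bundle} over $B\subseteq\cL$ is a finite sequence of elements of $B$,
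and a {\em plan} is an infinite one. The total length of a bundle $Z$ is
$\|Z\|$. For a function $w$ on lengths, $w(Z)$ is the sum of $w$ over the
entries of $Z$. For a bundle or plan $\sigma$, let $\sigma[x]$ be its longest
prefix of total length at most~$x$.

\section{Packet Scheduling for arbitrary lengths}\label{s:alg}

\paragraph{Blocks.}
This paragraph applies to arbitrary values $v$. Fix $\delta>0$ and a large
constant $\Lambda$, and let $K=\lceil s\Lambda/\lmin\rceil$. We cut time into
consecutive {\em blocks}. A block ends at the next error or after time
$\Lambda$, whichever is earlier. Let $\tau_i$ be the duration of block $i$.
Let $B_i$ be the set of lengths of which $\alg$ has at least $K$ packets when
the block starts.

Our algorithms idle in block $i$ if $B_i=\emptyset$. Otherwise they follow a
plan $\sigma$ over $B_i$, but start no packet that would end more than
$\Lambda$ after the start of the block. The queue suffices for this, and the
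delivered bundle is $X_i=\sigma[s\tau_i]$. In an idle block $X_i$ is empty.

Let $Z_i$ consist of the packets whose successful transmission by $\off$ starts
in block $i$. If $B_i\ne\emptyset$, we omit from $Z_i$ the packet, if any, that
runs past the end of the block. An omission occurs only if $\tau_i=\Lambda$,
and then $X_i$ has at least $\lfloor\Lambda/\lmax\rfloor$ packets. We choose
$\Lambda$ so large that the omitted value is at most $\delta v(X_i)$.
Let $x_i(\ell)$ and $z_i(\ell)$ count the packets of length $\ell$ in $X_i$ and
$Z_i$. Then:
\begin{itemize}
\item[(B1)] $X_i$ and $Z_i$ have at most $K$ packets each, and
$\|Z_i\|\le\tau_i$ if $B_i\neq\emptyset$.
\item[(B2)] For $t$ in block $n+1$ we have $L_{\alg}(t)\ge\sum_{i\le n}v(X_i)$
and
\[
L_{\off}(t)\le\sum_{i\le n}\big(v(Z_i)+\delta v(X_i)\big)+O(1)\ .
\]
\item[(B3)] If $\ell\notin B_m$, then
$\sum_{i\le m}(z_i(\ell)-x_i(\ell))\le2K$.
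\end{itemize}
For (B3), note that fewer than $K+\sum_{i<m}x_i(\ell)$ packets of length $\ell$
have arrived by the start of block $m$, and that $z_m(\ell)\le K$.

\paragraph{The algorithm.}
What a delivery is worth depends on the future. If the queue of some length
runs out later, then sending such a packet now gains little. The algorithm
therefore hedges among many ways of pricing the lengths.

A {\em valuation} over $B$ is a function on $[0,\infty)$ of the form
\[
F(x)=\max\{w(Z):\ Z\text{ is a bundle over }B,\ \|Z\|\le x\}\ ,
\]
where $0\le w(\ell)\le\ell$ for $\ell\in B$. It is nondecreasing and
superadditive, $F(x)\le x$, and $F(x)=F(Z)$ for some bundle $Z$ over $B$ with
$\|Z\|\le x$. Let $\cF(B)$ be the set of valuations over $B$ obtained when each
$w(\ell)$ is the total length of a possibly empty bundle over $\cL$. This set
is finite, contains the zero function, and is contained in $\cF=\cF(\cL)$.

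A {\em profile} over $B$ is a convex combination of valuations over $B$.
For $b\ge0$, a plan $\sigma$ is {\em $b$-safe} for a profile $h$ if
\begin{equation}\label{eq:safe}
h(\sigma[s\tau])+b\,\|\sigma[s\tau]\|\ \ge\ h(\tau)
\qquad\text{for all }\tau\ge0\ .
\end{equation}
Algorithm~\ref{a:def} assumes that such plans exist. For each valuation it
records how far behind it is, and it uses these records as weights.

\begin{algorithm}[h]
\caption{Deficit}\label{a:def}
\begin{algorithmic}[1]
\State $D_F\gets1$ for all $F\in\cF$
\For{each block $i$}
  \State $D_F\gets1$ for all $F\in\cF\setminus\cF(B_i)$
  \State $D\gets\sum_{F\in\cF(B_i)}D_F$;\quad
         $h\gets\frac1D\sum_{F\in\cF(B_i)}D_F\,F$
  \State If $B_i\neq\emptyset$, follow a plan over $B_i$ that is $b$-safe for $h$
  \For{$F\in\cF(B_i)$, when the block ends}
    \State $\Delta_F(i)\gets F(\tau_i)-F(X_i)-(b+\delta)\|X_i\|$
    \State $D_F\gets\max\{1,\ D_F+\Delta_F(i)\}$
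  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Performance analysis of algorithm Deficit.}
The constants in this analysis depend only on $\cL$, $s$, $b$ and $\delta$.

\begin{lemma}\label{l:def}
If $F\in\cF(B_i)$ for all $i$ in an interval $I$ of blocks, then
$\sum_{i\in I}\Delta_F(i)\le O(1)$.
\end{lemma}

\begin{proof}
The sum is at most the value of $D_F$ after $I$. It is thus enough to bound
$Q=\sum_{F\in\cF}D_F^2$. Resets do not increase $Q$. In every block,
(\ref{eq:safe}) gives
\[
\sum_{F\in\cF(B_i)}D_F\,\Delta_F(i)\le-\delta D\,\|X_i\|\ .
\]
(If $B_i=\emptyset$, both sides are zero.) If $X_i$ is empty, all terms on the
left are nonnegative. They are then zero, and the update changes nothing.
Otherwise, since $\max\{1,u\}^2\le u^2+1$ and $|\Delta_F(i)|=O(1)$, the update
adds at most $O(1)-2\delta\lmin D$ to $Q$. So $Q$ can grow only in a block with
$D=O(1)$. After such a block every counter is $O(1)$, because those outside
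$\cF(B_i)$ have been reset.
\end{proof}

\begin{theorem}\label{th:red}
Suppose that, for each nonempty $B\subseteq\cL$, each profile over $B$ has a
$b$-safe plan over $B$. Then $T(\cL,s)\ge1/(1+b)$.
\end{theorem}

\begin{proof}
Fix $n$. We price the first $n$ blocks backwards. Let $F_{n+1}(x)=x$ and
\[
F_i(x)=\max\{F_{i+1}(Z):\ Z\text{ is a bundle over }B_i,\ \|Z\|\le x\}\ .
\]
By induction, $F_i\in\cF(B_i)$. Since $F_{i+1}$ is nondecreasing and
superadditive, $F_i\le F_{i+1}$, with equality at every $\ell\in B_i$.
The sequence $F_1,\dots,F_n$ is monotone, so it consists of at most $|\cF|$
constant runs. Also $F_i(Z_i)\le F_i(\tau_i)$: this follows from (B1) if
$B_i\ne\emptyset$, and $F_i=0$ otherwise. Applying Lemma~\ref{l:def} to each
run, we get
\begin{equation}\label{eq:priced}
\sum_{i\le n}\big(F_i(Z_i)-F_i(X_i)\big)\le(b+\delta)\sum_{i\le n}\|X_i\|+O(1)\ .
\end{equation}
For the remaining part of each length $\ell$, summation by parts gives
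\begin{multline*}
\sum_{i\le n}\big(\ell-F_i(\ell)\big)\big(z_i(\ell)-x_i(\ell)\big)\\
=\sum_{m\le n}\big(F_{m+1}(\ell)-F_m(\ell)\big)
 \sum_{i\le m}\big(z_i(\ell)-x_i(\ell)\big)\ \le\ 2K\ell\ .
\end{multline*}
Indeed, the differences $F_{m+1}(\ell)-F_m(\ell)$ are nonnegative and sum to at
most $\ell$. They vanish unless $\ell\notin B_m$, in which case (B3) applies.
Adding these bounds to (\ref{eq:priced}) yields
$\sum_{i\le n}\|Z_i\|\le(1+b+\delta)\sum_{i\le n}\|X_i\|+O(1)$. By (B2),
\[
L_{\off}(t)\le(1+b+2\delta)L_{\alg}(t)+O(1)\ ,
\]
and $\delta>0$ was arbitrary.
\end{proof}

\subsection{Safe plans for speed-up close to $4$}

Fix a nonempty $B\subseteq\cL$. At speed-up $4$ one can send bundles whose
length budgets double. At speed-up $4-\eps$ this slowly builds up a delay,
which can be tolerated for about $1/\sqrt\eps$ rounds. We show that, among so
many scales, the profile must be almost flat at some point. We steer the
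budgets to that point, and there the delay is recovered.

The first lemma supplies the bundles. Its last term is the surplus that pays
for the recovery.

\begin{lemma}\label{l:bundle}
For each $y>0$ there is a bundle $P(y)$ over $B$ such that $\|P(y)\|\le y$,
$\|P(y)\|\ge y/2$ whenever $y\ge\min B$, and every profile $h$ over $B$
satisfies
\[
h(P(y))+h(y/2)\ \ge\ h(y)+h(y/2^{10})\ .
\]
\end{lemma}

\begin{proof}
Our bundle will not depend on $h$, so by linearity it suffices to consider one
valuation $F$. Let $G(y)=(g_1,g_2,\dots)$ be the {\em greedy bundle}, which
repeatedly takes the largest element of $B$ that fits in what is left of $y$.
We first prove that, for every $y$,
\begin{equation}\label{eq:greedy}
F(G(y))+F(y/2)-F(y)\ \ge\ F(g_1/7)\ ,
\end{equation}
with $g_1=0$ if $G(y)$ is empty. This is clear if $F(y)=0$. Otherwise take a
bundle $Z$ over $B$ with $\|Z\|\le y$ and $F(Z)=F(y)$, sorted from longest to
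shortest.

We pack $Z$ into bins of sizes $g_1,g_2,\dots$ In step $i$, put into bin $i$
the longest prefix of the remaining packets that fits. Let $A_i$ be its total
length. If a packet is left, discard the next one and let $d_i$ be its length;
otherwise let $d_i=0$. Stop after the step $m$ that exhausts $Z$.

Each step $i<m$ discards a packet, so $A_i+d_i>g_i$. Hence the packets that
remain before any step $i$ have total length at most $y-g_1-\dots-g_{i-1}$.
By the greedy rule, $g_i$ exists and the longest of them fits in it. Thus the
procedure is well defined and $A_i\ge d_i$. Put
\[
e=y/2-\sum_{i\le m}d_i\ ,\qquad y'=y-\sum_{i\le m}g_i\ \ge0\ .
\]
From $y\ge\sum_i(A_i+d_i)$ we obtain
\begin{equation}\label{eq:room}
0\le A_1-d_1\le2e\ ,\qquad A_1+d_1-g_1\le y'+(g_m-A_m)\ .
\end{equation}
The discarded packets fit in $y/2$ with room $e$ to spare, and the unused bins
form $G(y')$. By superadditivity, the left side of (\ref{eq:greedy}) is at
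least
\[
\sum_{i\le m}F(g_i-A_i)+F(e)+F(G(y'))\ .
\]
In particular it is nonnegative for every $y$. Using this at $y'$ gives
$F(G(y'))\ge F(y')-F(y'/2)\ge F(y'/2)$. Finally, by (\ref{eq:room}),
\begin{align*}
g_1&=2(g_1-A_1)+(A_1-d_1)+(A_1+d_1-g_1)\\
   &\le2(g_1-A_1)+2e+2(y'/2)+(g_m-A_m)\ .
\end{align*}
So one of $g_1-A_1$, $e$, $y'/2$, $g_m-A_m$ is at least $g_1/7$, which proves
(\ref{eq:greedy}).

We now define $P(y)$. If $y<\min B$, the empty bundle works. Assume
$y\ge\min B$ and write $g=g_1$.

{\em Case 1: $g\ge y/128$.} Take $P(y)=G(y)$. The unused part of $y$ is less
than $g$, so $\|P(y)\|\ge y/2$. Since $g/7\ge y/2^{10}$, the claim follows from
(\ref{eq:greedy}).

{\em Case 2: $g<y/128$.} Let $g'$ be the largest element of $B$ not exceeding
$2g/3$, or $g'=g$ if there is none. Let $P(y)$ consist of
$\lfloor 9y/(11g)\rfloor$ copies of $g$ and $\lfloor2y/(11g')\rfloor$ copies of
$g'$. Then $y-2g\le\|P(y)\|\le y$. Let $\omega=F(r)/r$ be the largest such
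ratio over $r\in B$ with $r\le g$. For $x\le y$ we have
$\omega r\lfloor x/r\rfloor\le F(x)\le\omega x$.

If $g/2<r\le2g/3$, then $F(g)\ge\omega g/2$ and
$F(g')\ge\omega r\ge3\omega g'/4$. For any other $r$ we have
$F(g)\ge2\omega g/3$. Since
\[
\tfrac9{11}\cdot\tfrac12+\tfrac2{11}\cdot\tfrac34
=\tfrac9{11}\cdot\tfrac23=\tfrac6{11}\ ,
\]
in both cases $F(P(y))\ge\omega(6y/11-2g)$. Also $F(y/2)\ge\omega(y/2-g)$.
The sum of these bounds is
\[
\omega(y+y/22-3g)\ \ge\ \omega(y+y/2^{10})\ \ge\ F(y)+F(y/2^{10})\ .\qedhere
\]
\end{proof}

For the rest of this section fix a profile $h$ over $B$. Let $s=4-\eps$ with
$\eps$ small, and set
\[
J=\Big\lfloor\frac1{2\sqrt\eps}\Big\rfloor,\quad
\eta=\frac4J,\quad
\kappa=\Big\lfloor\frac J6\Big\rfloor,\quad
m=\Big\lfloor\frac{J-2}{11}\Big\rfloor,\quad
b=4\Big(\frac{2^{11}}{\kappa}\Big)^{m}.
\]
A bundle $\pi$ {\em covers} $c$ if (\ref{eq:safe}) holds for $\pi$ and all
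$\tau\le c$. Appending packets preserves this property. A number $y>0$ is
{\em good} if
\begin{equation}\label{eq:good}
h((1+\eta)y)\ \le\ h(y)+h(y/2^{10})+b\,\|P(y)\|\ .
\end{equation}

\begin{lemma}\label{l:extend}
Suppose that $\pi$ covers $c$, $0<y\le2c$, and $\|\pi\|+y\le sc$. Then $\pi$
followed by $P(y)$ covers $y$. If $y$ is good, it covers $(1+\eta)y$.
\end{lemma}

\begin{proof}
Only $\tau>c$ needs checking, and then the whole new bundle has length at most
$s\tau$. We have $h(\pi)+b\|\pi\|\ge h(c)\ge h(y/2)$. By Lemma~\ref{l:bundle},
the left side of (\ref{eq:safe}) is at least the right side of
(\ref{eq:good}). Both claims follow since $h$ is nondecreasing.
\end{proof}

\begin{lemma}\label{l:good}
Every interval $[Y,2^JY]$ with $Y>0$ contains a good number.
\end{lemma}

\begin{proof}
Suppose that (\ref{eq:good}) fails throughout the interval. Its failure at $Y$
gives $h(2Y)>0$, so $2Y\ge\min B$. Its failure at $2Y$ then gives $h(4Y)>bY$.

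Let $x\ge4Y$ and $2^{11}x\le2^JY$. As $(1+\eta)^\kappa\le \exp(2/3)<2$, the
numbers $y_j=2^{10}x(1+\eta)^j$, for $0\le j\le\kappa$, lie in $[Y,2^{11}x]$.
Failure at $y_j$ gives $h(y_{j+1})>h(y_j)+h(x)$ for $j<\kappa$. Hence
$h(2^{11}x)\ge\kappa h(x)$. Applying this $m$ times, starting from $x=4Y$, we
get
\[
\kappa^m\,bY\ <\ h(2^{11m+2}Y)\ \le\ 2^{11m+2}Y\ ,
\]
which contradicts the choice of $b$.
\end{proof}

The next lemma shows that the budgets can be steered to a prescribed point with
only a small delay.

\begin{lemma}\label{l:steer}
Let $N$ be an integer with $1\le N\le1/\sqrt\eps$, let $c>0$, and let
$2^{N-2}c\le Y\le2^{N-1}c$. There are positive numbers
$y_0=c,y_1,\dots,y_N=Y$ such that, with $S_n=2c+y_1+\dots+y_n$,
\[
y_n\le2y_{n-1}\quad\text{and}\quad S_n\le s\,y_{n-1}\quad(1\le n\le N),
\qquad S_N\le2(1+4/N)Y\ .
\]
\end{lemma}

\begin{proof}
Scale so that $c=1$. For $\xi\in[0,5/8]$ let $\psi(-1)=1$, and for $n\ge0$ let
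\[
\psi(n)=1-\frac{\xi n}{N}-\frac{n(n+1)}{8N^2}\ ,\qquad
u_n=2\psi(n)-\psi(n-1)\ .
\]
Both $\psi(n)$ and $\psi(n)-\psi(n-1)$ are nonincreasing, so $u_n$ is
nonincreasing, with $u_0=1$. Moreover,
$u_N=\frac78-\frac3{8N}-\xi(1+\frac1N)$. This is at least $1/2$ for $\xi=0$ and
at most $1/4$ for $\xi=5/8$. Choose $\xi$ so that $u_N=Y/2^N$, and put
$y_n=2^nu_n$.

Then $0<y_n\le2y_{n-1}$, and the sum $S_n$ telescopes to $2^{n+1}\psi(n)$.
For $0\le n<N$,
\[
\psi(n+1)-u_n=\psi(n+1)-2\psi(n)+\psi(n-1)\le-\frac1{4N^2}\le-\frac\eps4\,u_n\ .
\]
This is the inequality $S_{n+1}\le(4-\eps)y_n$. Finally, $u_N\ge1/4$ gives
$\psi(N)=u_N+(\xi+\frac14)/N\le(1+4/N)u_N$.
\end{proof}

\begin{theorem}\label{th:lower}
For all sufficiently small $\eps>0$, every finite set of lengths $\cL$
satisfies $T(\cL,4-\eps)\ge1-\eps^{1/(45\sqrt\eps)}$.
\end{theorem}

\begin{proof}
We construct a $b$-safe plan for $h$. We maintain a bundle $\pi$ that covers a
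number $c$ with $\|\pi\|\le2c$. Initially $\pi$ is empty and $c=\frac12\min B$,
so that $h=0$ on $[0,c]$.

By Lemma~\ref{l:good} there is a good $Y\in[2^{J-1}c,2^{2J-1}c]$. Choose $N$
with $J<N\le2J$ and $2^{N-2}c\le Y\le2^{N-1}c$. Take the numbers $y_n$ from
Lemma~\ref{l:steer} and append $P(y_1),\dots,P(y_N)$ to $\pi$. By
Lemma~\ref{l:extend} and induction, after $n$ steps the bundle covers $y_n$ and
has length at most $S_n$. As $y_N=Y$ is good, the final bundle covers
$c'=(1+\eta)Y$. Its length is at most $2(1+4/N)Y\le2c'$, so the invariant is
restored. Since $c'\ge2c$, repeating this forever gives a $b$-safe plan.

Theorem~\ref{th:red} now gives $1-T(\cL,4-\eps)\le b$. The number $b$ depends
only on $\eps$, and
$\ln(1/b)=(\frac1{44}+o(1))\,\eps^{-1/2}\ln(1/\eps)$ as $\eps\to0$.
\end{proof}

\section{Upper bounds on relative throughput}\label{s:upper}

Let the values $v$ be arbitrary. A {\em price function} $p$ satisfies
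$0\le p(\ell)\le v(\ell)$ for all $\ell\in\cL$. Define
\begin{equation}\label{eq:gamma}
\Gamma(\cL,s,v)=\inf_{p}\ \sup_{\sigma}\ \inf_{Z}\
\frac{p\big(\sigma[\,s\|Z\|\,]\big)+v(Z)-p(Z)}{v(Z)}\ ,
\end{equation}
where $p$ ranges over price functions, $\sigma$ over plans over $\cL$, and $Z$
over nonempty bundles over $\cL$. Taking $p=0$ shows that $\Gamma\le1$.
We omit $v$ when $v(\ell)=\ell$.

\begin{theorem}\label{th:adv}
No online algorithm has relative throughput above $\Gamma(\cL,s,v)$, even
against offline schedules with a finite buffer.
\end{theorem}

\begin{proof}
Let $\alpha>\Gamma$. There is a price function $p$ such that each plan $\sigma$
has a nonempty bundle $Z$ with
\begin{equation}\label{eq:reply}
p\big(\sigma[\,s\|Z\|\,]\big)+(v-p)(Z)<\alpha\,v(Z)\ .
\end{equation}
For fixed $Z$, this depends on a bounded number of initial entries of $\sigma$.
The space of plans is compact in the product topology, so a finite family of
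bundles $Z$ serves all plans. Let $R$ bound their numbers of packets.

At time $0$ the adversary injects $R$ packets of each length. It then works in
phases. At the start of a phase, it computes the sequence that $\alg$ would
transmit if there were no further arrivals or errors, and extends it to a plan
$\sigma$. It picks $Z$ from the family so that (\ref{eq:reply}) holds, and
$\off$ transmits $Z$. After time $\|Z\|$ the adversary ends the phase with an
error and injects a copy of $Z$. Thus $\off$ starts every phase with $R$
packets of each length. It has a finite buffer, and $L_{\off}(t)\to\infty$.

In a phase, $\alg$ delivers a prefix of $\sigma[\,s\|Z\|\,]$. Let $X^*$ and
$Z^*$ be all packets delivered by $\alg$ and $\off$ up to the end of some
phase. Summing (\ref{eq:reply}) gives $p(X^*)+(v-p)(Z^*)\le\alpha v(Z^*)$.
For each length, $X^*$ has at most $R$ more packets than $Z^*$, so
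$(v-p)(X^*)\le(v-p)(Z^*)+O(1)$. Hence $v(X^*)\le\alpha v(Z^*)+O(1)$.
\end{proof}

We next construct hard lengths. Let $q=1-\eps/20$, and let $\cL_\eps$ consist
of those numbers $1,q^{-1},q^{-2},\dots$ that do not exceed
$\exp(210/\sqrt\eps)$. Let $H$ be the largest of them.

\begin{lemma}\label{l:hard}
Let $\eps>0$ be sufficiently small and let $\gamma\ge3\ln(1/\eps)$. For every
plan $\sigma$ over $\cL_\eps$ there is $\ell\in\cL_\eps$ such that the
$\gamma$-th powers of the entries of $\sigma[(4-\eps)\ell]$ sum to at most
$(q\ell)^\gamma$.
\end{lemma}

\begin{proof}
Suppose that $\sigma=(\sigma_1,\sigma_2,\dots)$ has no such $\ell$. Put
\[
S_i=\sum_{j\le i}\sigma_j\ ,\qquad
W_i=\Big(\sum_{j\le i}\sigma_j^\gamma\Big)^{1/\gamma},\qquad
a_i=S_i/W_i\ \ge1\ .
\]
Considering $\ell=1$ shows that $1\le W_1<4$. Let $n$ be the first index with
$W_n>qH$.

For $i<n$, take the least $\ell\in\cL_\eps$ with $q\ell\ge W_i$. Then $\ell>1$,
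so $q^2\ell<W_i$ by minimality. By our assumption, $\sigma[(4-\eps)\ell]$ has
more than $i$ entries. Therefore
\[
S_{i+1}\le(4-\eps)W_i/q^2\le s'W_i\ ,\qquad\text{where } s'=4-\eps/2\ .
\]
Write $a=a_i$, $a'=a_{i+1}$, $r=\sigma_{i+1}/W_i$ and $\lambda=W_{i+1}/W_i$.
Then
\[
a+r\le s',\qquad \lambda=(1+r^\gamma)^{1/\gamma}\le1+r\le4,\qquad
a'=(a+r)/\lambda<4\ .
\]
We show that each step increases $a$.

{\em Small steps: $r\le3/2$.} Here $\lambda\le\max\{1,r\}+r/\gamma\le2$. So
\[
\lambda(a'-a)=r-a(\lambda-1)\ \ge\ r-(4-r)\max\{0,r-1\}-4r/\gamma\ .
\]
The first two terms give $r$ if $r\le1$, and $(2-r)^2\ge r/6$ otherwise.
For small $\eps$ we have $\gamma\ge96$, so the right side is at least $r/8$.
Thus $a'-a\ge r/16\ge(\ln\lambda)/16$.

{\em Large steps: $r>3/2$.} For small $\eps$ we have
$r/\lambda\ge1-(2/3)^\gamma\ge1-\eps/64$. Also $1+a/r\le8/3$. Hence
\[
a'=\Big(1+\frac ar\Big)\frac r\lambda\ \ge\ 1+\frac ar-\frac\eps{24}
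\ \ge\ \frac{s'}{s'-a}-\frac\eps{24}\ .
\]
With $x=a-2\ge-1$ we obtain
\[
a'-a\ \ge\ \frac{x^2+\frac\eps2(1+x)}{s'-a}-\frac\eps{24}
\ \ge\ \frac{x^2/2+\eps/4}{3}-\frac\eps{24}\ \ge\ \frac{x^2+\eps}{24}\ .
\]

The numbers $a_1,\dots,a_n$ increase within $[1,4)$. So the small steps
together multiply $W$ by at most $\exp(48)$. At most $48/\sqrt\eps+1$ large
steps start with $|x|\le\sqrt\eps$. For each $j\ge0$ and each sign of $x$, at
most $24/(2^j\sqrt\eps)+1$ of them start with
$2^j\sqrt\eps<|x|\le2^{j+1}\sqrt\eps$. Their total number is therefore at most
$144/\sqrt\eps+O(\ln(1/\eps))\le150/\sqrt\eps$. Since $150\ln4<208$, for small
$\eps$ we get
\[
W_n\le4\exp(48)\,4^{150/\sqrt\eps}<q^2\exp(210/\sqrt\eps)\le qH\ ,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
For all sufficiently small $\eps>0$,
\[
\eps^{631/\sqrt\eps}\ \le\ 1-T(4-\eps)\ \le\ \eps^{1/(45\sqrt\eps)}\ .
\]
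\end{theorem}

\begin{proof}
The right inequality is Theorem~\ref{th:lower}. For the left one, take
$\cL_\eps$, $\gamma=3\ln(1/\eps)$, and $p(\ell)=\ell^\gamma/H^{\gamma-1}\le\ell$.
Given a plan, let $Z$ be the single packet $\ell$ from Lemma~\ref{l:hard}.
The fraction in (\ref{eq:gamma}) is then at most
\[
1-(1-q^\gamma)\frac{p(\ell)}{\ell}\ \le\ 1-\frac\eps{20}H^{-\gamma}
\ \le\ 1-\frac\eps{20}\,\eps^{630/\sqrt\eps}\ \le\ 1-\eps^{631/\sqrt\eps}\ .
\]
Theorem~\ref{th:adv} completes the proof.
\end{proof}

\section{Exact relative throughput for every speed-up}\label{s:exact}

Let $0<\alpha<\Gamma(\cL,s,v)$. By (\ref{eq:gamma}), every price function $p$
has a plan $\sigma^p$ with
\begin{equation}\label{eq:plan}
p(\sigma^p[s\tau])+(v-p)(Z)\ \ge\ \alpha\,v(Z)
\qquad\text{whenever }\|Z\|\le\tau\ .
\end{equation}
If $p$ vanishes outside a nonempty set $B$, we may take $\sigma^p$ over $B$.
To see this, delete the other entries, and pad with elements of $B$ if only
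finitely many remain. This does not decrease the left side of (\ref{eq:plan}).

\begin{theorem}\label{th:div}
If $\cL$ is divisible, then $T(\cL,s)=\Gamma(\cL,s)$ for every $s\ge1$.
\end{theorem}

\begin{proof}
By Theorems~\ref{th:red} and~\ref{th:adv}, it suffices to find $b$-safe plans
for $b=(1-\alpha)/\alpha$. Let $h$ be a profile over a nonempty $B$.

With divisible lengths, the packing in the proof of Lemma~\ref{l:bundle} needs
no discards. Indeed, the free room in a bin is always a multiple of the next
packet, so each bin is filled exactly until the packets run out. Hence
$F(G(\tau))\ge F(\tau)$ for each valuation $F$ over $B$, and so
$h(G(\tau))\ge h(\tau)$.

Let $p(\ell)=\alpha h(\ell)+(1-\alpha)\ell$ for $\ell\in B$, and $p=0$
elsewhere. For $Z=G(\tau)$, inequality (\ref{eq:plan}) reads
$p(\sigma^p[s\tau])\ge\alpha h(G(\tau))$. Dividing by $\alpha$ gives
(\ref{eq:safe}).
\end{proof}

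At $s=1$ the formula is exact for all sets of at least two lengths, and equals
(\ref{eq:jkl}). To check this, fix $j<i$, and let $\rho=\rho_{i,j}$ and
$\beta=\rho/(\rho+\lfloor\rho\rfloor)$. Set $p(\ell_i)=\ell_i$,
$p(\ell_j)=\beta\ell_j$, and $p=0$ elsewhere. Answer a plan that starts with
$\ell_j$ by $Z=(\ell_i)$, and any other plan by $Z=(\ell_j)$. In both cases the
fraction in (\ref{eq:gamma}) is at most $1-\beta$. So $\Gamma(\cL,1)$ is at most
(\ref{eq:jkl}). The converse follows from~\cite{JKL} and Theorem~\ref{th:adv}.

\subsection{Arbitrary lengths and values against a finite buffer}

If $\off$ cannot store packets without limit, the queue of $\alg$ shows on
which lengths $\alg$ may be behind. Algorithm~\ref{a:price} reads its prices
from the queue, and changes them more slowly in each successive epoch. It uses
the blocks of Section~\ref{s:alg}. Let $n_i(\ell)$ be the number of packets of
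length $\ell$ in its queue at the start of block $i$, and let
\[
\varphi_M(u)=\min\big\{1,\ \max\{0,\ 1-(u-K)/M\}\big\}\ .
\]
The prices below vanish outside $B_i$, so the plan can be taken over $B_i$.

\begin{algorithm}[h]
\caption{Prices}\label{a:price}
\begin{algorithmic}[1]
\For{epoch $M=1,2,\dots$}
  \Repeat\ for the next block $i$:
    \State $p_i(\ell)\gets\big(1-\varphi_M(n_i(\ell))\big)\,v(\ell)$ for all $\ell\in\cL$
    \State If $B_i\neq\emptyset$, follow the plan $\sigma^{p_i}$
  \Until{the value delivered in this epoch is at least $M^2$}
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Performance analysis of algorithm Prices.}

\begin{theorem}\label{th:buffer}
For all $\cL$, $v$ and $s\ge1$, the optimal relative throughput against offline
schedules with a finite buffer equals $\Gamma(\cL,s,v)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:adv}. For the lower bound, let $\off$ have
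buffer size $R$; constants may now depend on $R$. In every block,
\begin{equation}\label{eq:block}
p_i(X_i)+(v-p_i)(Z_i)\ \ge\ \alpha\,v(Z_i)\ .
\end{equation}
This follows from (\ref{eq:plan}) and (B1) if $B_i\ne\emptyset$, and from
$p_i=0$ otherwise.

Every epoch ends. If one did not, $\alg$ would deliver nothing from some block
on. By (B2), infinitely many $Z_i$ would be nonempty. Each length that occurs
in infinitely many $Z_i$ would have $n_i(\ell)\to\infty$, and so eventually
$p_i(\ell)=v(\ell)$. For large $i$ the left side of (\ref{eq:block}) would be
zero, a contradiction.

Fix a length $\ell$ and drop it from the notation. Let $r_i\le R$ count the
packets of this length that have arrived by the start of block $i$ and belong
to some $Z_j$ with $j\ge i$. Put $u_i=n_i-r_i\ge-R$. An arrival adds one to the
first count and at most one to the second, so $u_{i+1}\ge u_i+z_i-x_i$.

Consider epoch $M$. The function $\Phi(u)=\int_0^u\varphi_M$ is nondecreasing,
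and maps $[-R,\infty)$ into $[-R,K+M]$. Every point between $u_i$ and
$u_i+z_i-x_i$ is within $R+K$ of $n_i$. As $\varphi_M$ is $(1/M)$-Lipschitz,
\[
\Phi(u_{i+1})-\Phi(u_i)\ \ge\ \varphi_M(n_i)(z_i-x_i)-\theta_M(z_i+x_i)\ ,
\qquad\theta_M=\frac{R+K}{M}\ .
\]
Multiply by $v(\ell)$, and sum over all lengths and over any initial segment
$I$ of the epoch. This gives
\[
\sum_{i\in I}\big((v-p_i)(Z_i)-(v-p_i)(X_i)\big)
\le\theta_M\sum_{i\in I}\big(v(Z_i)+v(X_i)\big)+O(M)\ .
\]
Together with (\ref{eq:block}), we obtain
\[
(1+\theta_M)\sum_{i\in I}v(X_i)\ \ge\ (\alpha-\theta_M)\sum_{i\in I}v(Z_i)-O(M)\ .
\]
Fix $0<\theta<\alpha$. Only finitely many epochs have $\theta_M>\theta$, and
they contribute a fixed amount. When the current epoch is $M$, the error terms
of all epochs sum to $O(M^2)$, while $\alg$ has delivered value $\Omega(M^3)$.
Hence
\[
\liminf_{n\to\infty}\ \frac{\sum_{i\le n}v(X_i)}{\sum_{i\le n}v(Z_i)}
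\ \ge\ \frac{\alpha-\theta}{1+\theta}\ .
\]
Let $\theta\to0$. By (B2), the relative throughput is at least
$\alpha/(1+\alpha\delta)$. Both $\alpha<\Gamma$ and $\delta>0$ were arbitrary.
\end{proof}

\begin{corollary}
Against offline schedules with a finite buffer, the infimum of the optimal
relative throughput over all lengths and values is $0$ for $1\le s<4$, and is
$1$ for $s\ge4$.
\end{corollary}

\begin{proof}
For $s<4$, fix a small $\eps\le4-s$. On $\cL_\eps$ let
$p(\ell)=v(\ell)=\ell^\gamma$. Lemma~\ref{l:hard} gives $\Gamma\le q^\gamma$,
which tends to $0$ as $\gamma\to\infty$.

For $s\ge4$ and any $p$, concatenate, for $j=0,1,\dots$, a nonempty bundle of
largest price among those of length at most $2^j\lmin$. If
$2^{j-1}\lmin<\|Z\|\le2^j\lmin$, then bundle $j$ has price at least $p(Z)$.
Bundles $0,\dots,j$ have total length less than $2^{j+1}\lmin<4\|Z\|$.
Hence $\Gamma=1$.
\end{proof}

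\section{Conclusions}

We determined, up to a constant factor in the exponent, how fast the worst-case
loss of throughput disappears as the speed-up approaches $4$. We also reduced
the optimal relative throughput at any speed-up to a game on one error-free
period, for divisible lengths and for offline schedules with a finite buffer.

Theorem~\ref{th:main} is asymptotic. Its constants are not optimized, and our
proof needs $\eps$ to be very small. The right constant in the exponent remains
open, as do values such as $T(2)$ and $T(3)$. Theorems~\ref{th:red}
and~\ref{th:adv} hold at all speed-ups and may help to bound them. We make no
claim about running time, and algorithm Deficit keeps a very large number of
counters, so a simple rule with the same guarantee would be of interest.
Finally, for $1<s<4$ we have no exact formula for a given non-divisible set of
lengths against unrestricted offline schedules.

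\end{document}
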